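\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\tw}{\tilde w}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\un}[1]{\left\|#1\right\|_{\mathrm u}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\sinc}{sinc}
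\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Neural tangent kernels, transportation costs, and\\the price of linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much wider than a shallow ReLU network the \emph{neural tangent kernel (NTK)} must be in order to approximate the same continuous function. Fix the accuracy, and suppose a bounded $L$-Lipschitz function on the unit ball of $\R^d$ is uniformly approximated by a ReLU network with $m$ nodes and arbitrary weights. For all $m$ between $\poly(d,L)$ and $e^d$, the width required by the NTK is, in the worst case,
\[
\Big(1+L\sqrt{\ln(m)/d}\Big)^{\Theta(d)}.
\]
For $L=1$ this is $\exp(\Theta(\sqrt{d\ln m}))$. Thus the NTK simulates every $1$-Lipschitz shallow network of polynomial size at subexponential width, and yet a superpolynomial gap survives when the Lipschitz constant, the domain and the accuracy are all held fixed. A second result bounds the cost of the NTK by an optimal transport distance: if the nodes of the ReLU network stay within distance $\rho$ of their Gaussian initialization, then $\rho$ replaces $\sqrt d$ in the exponent. Consequently, for $1$-Lipschitz targets, polynomial simulation by the NTK ends at $\rho\asymp\sqrt{\ln m}$, far beyond the microscopic movements for which linearization is accurate.
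\end{abstract}

\section{Main results and overview}

A shallow ReLU network of width $m$ is a function
\begin{equation}\label{eq:net}
x\mapsto\sum_{j=1}^m a_j\,\sigma(\ip{\theta_j}{\tx}),
\qquad\text{where }\sigma(z):=\max\{0,z\},\quad\tx:=(x,1)\in\R^{d+1}.
\end{equation}
Freezing the activation patterns at random initialization gives the \emph{neural tangent kernel (NTK)} model \citep{jacot}, which at width $n$ and scale $\gamma>0$ is
\begin{equation}\label{eq:ntk}
x\mapsto\frac{\gamma}{\sqrt n}\sum_{j=1}^n s_j\ip{\tau_j}{\tx}\,\sigma'(\ip{\tw_j}{\tx}).
\end{equation}
Here $\sigma'(z):=\one[z\ge0]$, the $\tw_j=(w_j,b_j)$ are standard Gaussian, the $s_j$ are uniform signs, and only the $\tau_j$ may be adjusted.

\citet{jtx} showed that both models approximate any continuous function with $1/\delta^{O(d)}$ nodes, where $\delta$ is the scale at which the function varies. They asked whether approximation alone separates the two models, and whether the size of their \emph{transport mappings} can be bounded by an optimal transport cost.

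A comparison over all continuous functions says little about the first question in high dimension, since both models then need exponential width. The comparison made here is therefore function by function: \emph{if a continuous function has a small ReLU network, how large must its NTK be?} The standard separations do not answer this. Once rescaled to the unit ball, their targets have Lipschitz constants which grow with $d$, or are hard only at accuracies which vanish with $d$.

\paragraph{Contributions.} This work answers both questions, with upper and lower bounds which match up to the constant in the exponent at any fixed small accuracy.
\begin{description}
\item[The size of the gap (cf.\ Theorem~\ref{thm:main}).]
An $L$-Lipschitz function with a ReLU network of width $m$ has an NTK of width $(1+L\sqrt{\ln(m)/d})^{O(d)}$ whose weights move microscopically. Nothing is assumed about the weights of the ReLU network.

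\item[Hard targets (cf.\ Theorem~\ref{thm:hard}).]
The preceding bound is attained, simultaneously in $d$, $m$ and $L$. The lower bound applies to all rotation invariant random features, with arbitrary coefficients. A simple instance of the method is the $1$-Lipschitz network
\[
x\mapsto\frac{|x_1|+\dots+|x_{\lfloor d/2\rfloor}|}{\sqrt d},
\]
which has at most $d$ nodes, but needs NTK width $e^{\Omega(\sqrt d)}$ at constant accuracy (cf.\ Proposition~\ref{prop:l1}).

\item[Optimal transport (cf.\ Theorem~\ref{thm:move}).]
The $\infty$-Wasserstein distance between the weights of a network and their initialization bounds the size of a transport mapping for the same target, with no dependence on dimension. The dependence on the distance is sharp.
\end{description}

The rest of this section states the two summary theorems and discusses related work. Section~\ref{sec:upper} converts ReLU networks into transport mappings, Section~\ref{sec:lower} constructs the hard targets, Section~\ref{sec:ot} treats optimal transport, and Section~\ref{sec:open} lists open problems. The body explains each argument, and the appendices contain the complete proofs.

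\subsection{Notation, intuition, and main results}

Let $\Ball$ be the Euclidean unit ball of $\R^d$, and write $\un{h}:=\sup_{x\in\Ball}|h(x)|$. The letters $C$ and $c$ denote positive absolute constants which may change between occurrences. For $\eps,\delta\in(0,1]$, let $\cC(\eps,\delta)$ be the set of continuous $f:\Ball\to[-1,1]$ satisfying $|f(x)-f(x')|\le\eps$ whenever $\|x-x'\|\le\delta$.

The \emph{NTK width} $n_\eps(f)$ is the least $n$ such that, with probability at least $1/2$ over initialization, some choice of $(\tau_j)_{j=1}^n$ brings \eqref{eq:ntk} within $\eps$ of $f$ in $\un{\cdot}$. It does not depend on $\gamma$. As in \citep{jtx}, a transport mapping $\cT:\R^{d+1}\to\R^{d+1}$ defines an infinite width NTK and has a size:
\[
f_\cT(x):=\E_{\tw}\ip{\cT(\tw)}{\tx}\,\sigma'(\ip{\tw}{\tx}),
\qquad
B(\cT):=\sup_{\tw}\|\cT(\tw)\|.
\]
The two models will be compared through \emph{wave mixtures}, meaning functions
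\[
g(x)=V\,\E\big[Z e^{i\ip{\xi}{x}}\big],
\]
where $(Z,\xi)\in\mathbb C\times\R^d$ is random with $|Z|\le1$. The scalar $V$ is the \emph{mass} of the mixture.

The upper bound rests on three facts. Firstly, a continuous function with a network of width $m$ is close to a wave mixture whose mass is polynomial in $m$. Secondly, a function in $\cC(\eps,\delta)$ barely changes under Gaussian noise of standard deviation $\alpha\approx\delta/\sqrt d$ per coordinate. This noise multiplies each wave by $e^{-\alpha^2\|\xi\|^2/2}$, which overwhelms a polynomial mass once $\|\xi\|$ exceeds
\[
k\approx\frac{\sqrt{d\ln m}}{\delta}.
\]
Thirdly, the NTK can produce a wave of frequency $k$ at cost $(1+k/d)^{O(d)}$. The lower bound shows that this chain loses only a constant in the exponent.

\begin{theorem}[Simplification of Theorems~\ref{thm:upper} and~\ref{thm:hard}]\label{thm:main}
There are absolute constants $C,c,\eps_0>0$ with the following property. Let $\eps\in(0,\eps_0]$, $L\ge1$, and $(2dL/\eps)^C\le m\le e^d$ be given. Let $\cF$ be the set of $L$-Lipschitz functions $f:\Ball\to[-1,1]$ which are within $\eps$, in $\un{\cdot}$, of some ReLU network of width $m$. Then
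\[
\Gamma^{c}\ \le\ \sup_{f\in\cF}n_{10\eps}(f)\ \le\ \Gamma^{C/\eps},
\qquad\text{where }\Gamma:=\bigg(1+L\sqrt{\frac{\ln m}{d}}\bigg)^{d}.
\]
The upper bound comes from a transport mapping with $B(\cT)\le\Gamma^{C/\eps}$, and its weights satisfy $\max_j\|\tau_j-\tw_j\|\le B(\cT)/(\gamma\sqrt n)$ with $\gamma=c\eps/\sqrt d$. The lower bound already holds in $L_2(P)$ for one fixed distribution $P$.
\end{theorem}

In words: for $1$-Lipschitz targets at fixed accuracy, the logarithm of the worst case NTK width is of the order of the geometric mean of $\ln m$ and $d$. At $m=e^d$ the bound becomes $(1+L)^{\Theta(d)}$, which has the form of the universal approximation rate.

The factor $\sqrt d$ in the exponent is also the length of an initial weight, and thus the distance a node must travel in order to point in a prescribed direction. The second theorem describes what happens when less travel is allowed. Call $f$ \emph{$(m,\rho,\eps)$-reachable} if, with probability at least $1/2$ over $(\tw_j)_{j=1}^m$, some network \eqref{eq:net} with $|a_j|\le1$ and $\|\theta_j-\tw_j\|\le\rho$ for all $j$ is within $\eps$ of $f$ in $\un{\cdot}$. This permits training both layers, and includes the usual frozen choice $a_j=s_j/\sqrt m$.

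\begin{theorem}[Simplification of Theorems~\ref{thm:ot} and~\ref{thm:otlower}]\label{thm:move}
There are absolute constants $C,c,\eps_0>0$ with the following property. Let $\eps\in(0,\eps_0]$, $m\ge(2d/\eps)^C$, and $0\le\rho\le\sqrt d$ be given. Every $1$-Lipschitz $(m,\rho,\eps)$-reachable $f:\Ball\to[-1,1]$ satisfies
\[
\ln n_{10\eps}(f)\le\frac C\eps\Big(\ln m+\rho\sqrt{\ln m}\Big).
\]
If $\rho\ge(C/\eps)\sqrt{\ln m}$, then some such $f$ satisfies $\ln n_{10\eps}(f)\ge c\,\eps\,\rho\sqrt{\ln m}$.
\end{theorem}

At fixed accuracy, the loss is therefore polynomial in $m$ when $\rho=O(\sqrt{\ln m})$, and superpolynomial when $\rho/\sqrt{\ln m}\to\infty$. A network whose nodes move this far need not resemble its own linearization. The theorem says that a polynomially wider NTK nevertheless approximates the same target.

\subsection{Related work}

\paragraph{The NTK and its approximation power.}
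The closest work is that of \citet{jtx}. Four devices are taken from there: Gaussian convolution, transport mappings which move only biases, the expansion of a wave into thresholds, and the sampling scheme which makes weight changes microscopic. Their rate depends only on the modulus of continuity, and so does not improve when the target has a small network. Kernel simulations which do use the network \citep{sss,goel} have cost exponential in a norm of its weights. That norm can be large even when the network computes a $1$-Lipschitz function, whereas the exponent here involves only the square root of the logarithm of the width. The coupling of a network to its own linearization was explained through scaling by \citet{chizat}; \citet{bailee} showed that higher order terms can dominate once nodes move by $m^{-1/4}$.

\paragraph{Separations.}
Lower bounds for linear methods on targets with small networks begin with \citet{barron}, and include \citep{bach,yehudai,kamath,danielymalach,ghorbani,ewoj,chen}. More recently, \citet{ganguli} separated the NTK from deep networks using rapidly oscillating targets, and \citet{barzilai} gave a distribution-free learning separation on the Boolean cube. These works do not address the present regime of a fixed Lipschitz constant and a fixed accuracy on the whole unit ball. The available results with fixed parameters point the other way: \citet{hsu} showed that in $L_2$ of the uniform distribution on a cube, polynomially many random ReLUs approximate \emph{every} Lipschitz function to fixed accuracy.

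The importance of fixing these parameters was stressed by \citet{ses} for the comparison of one and two hidden layers. \citet{srv} obtained such a depth separation using a distribution with well separated support. In the present work the easier model must be accurate on the entire ball, and Theorem~\ref{thm:main} shows that under this requirement a gap between $\poly(d)$ and $e^{\Omega(d)}$ is impossible.

\paragraph{Techniques.}
The lower bound has the outline of the polynomial method in communication complexity: bound an approximate degree, then lift it to a bound on dimension \citep{sherstov}. Composing a rapidly decaying witness over many blocks and then discarding its tail is an idea from Boolean approximate degree \citep{bkt}. Averaging over rotations to defeat arbitrary feature maps appears in \citep{dls}. The interplay between lattices, short sums of waves, and the scale $\sqrt{d/\ln d}$ is familiar from \citep{ar}. For other treatments of networks with unrestricted weights, see \citep{vardi,shmalo}.

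\section{From ReLU networks to transport mappings}\label{sec:upper}

This section proves the upper bound, for a general modulus of continuity.

\begin{theorem}\label{thm:upper}
Let $f\in\cC(\eps,\delta)$ be within $\eps$, in $\un{\cdot}$, of a ReLU network of width $m$. Define
\[
\Lambda:=\ln\frac{3md}{\eps\delta},\qquad k:=\frac{\sqrt\Lambda\,(\sqrt d+\sqrt\Lambda)}{\delta}.
\]
Then some transport mapping $\cT=(0,\dots,0,p)$ satisfies $\un{f-f_\cT}\le8\eps$ and $B(\cT)\le e^{C\Lambda}(1+k/d)^{Cd}$.
\end{theorem}

The first step produces a wave mixture. For networks with polynomially bounded weights this is immediate from Lemma~\ref{lem:basic}; the purpose of the following lemma is to remove that assumption.

\begin{lemma}\label{lem:mass}
Under the assumptions of Theorem~\ref{thm:upper}, there is a wave mixture $g$ of mass $(2md/\delta)^C$ with $\un{f-g}\le2\eps$.
\end{lemma}

A bounded network can have huge weights only if nearby nodes cancel. The proof exposes this cancellation by ordering the nodes along a random segment and summing by parts. The second step removes high frequencies.

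\begin{lemma}\label{lem:band}
Let $f\in\cC(\eps,\delta)$, a wave mixture $g(x)=V\E[Ze^{i\ip{\xi}{x}}]$ with $V\ge1$, and $\Lambda\ge\ln(2V/\eps)$ be given. There is a function $Z'$ of $(Z,\xi)$ with $|Z'|\le1$, which vanishes when $\|\xi\|>4\sqrt\Lambda(\sqrt d+\sqrt\Lambda)/\delta$, such that $g'(x):=V\E[Z'e^{i(1-\delta/2)\ip{\xi}{x}}]$ satisfies $\un{f-g'}\le\un{f-g}+3\eps$.
\end{lemma}

The third step builds the transport mapping. It allows the frequencies to lie near a Gaussian rather than near the origin. This generality is used only in Section~\ref{sec:ot}; here $t=0$.

\begin{lemma}\label{lem:transport}
Let $g(x)=V\E[Ze^{i\ip{tw+\xi}{x}}]$, where $V\ge1$, $|Z|\le1$, $\|\xi\|\le k$, $|t|\le t_0$, and $w$ is a standard Gaussian vector independent of the random scalar $t$. No other independence is assumed. For every $\eps\in(0,1]$ there is a transport mapping $\cT=(0,\dots,0,p)$ with
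\[
\un{\RE g-f_\cT}\le3\eps
\qquad\text{and}\qquad
B(\cT)\le\bigg(\frac{2V(1+t_0)}{\eps}\Big(1+\frac kd\Big)^{d}\bigg)^{C}.
\]
\end{lemma}

A single wave has no density with respect to the Gaussian. However, the damped wave $e^{i\ip{\xi}{x}-j\|x\|^2/2}$ is the characteristic function of a shifted Gaussian, which does. The proof writes the constant $1$, up to a tiny error on $\Ball$, as a combination of such damping factors.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:mass} gives a mixture with error $2\eps$ and $\ln(2V/\eps)\le C\Lambda$. Lemma~\ref{lem:band} gives a mixture of the same mass with error $5\eps$ and frequencies at most $Ck$. Apply Lemma~\ref{lem:transport} with $t_0=0$, noting that $f$ is real and that $1+Ck/d\le(1+k/d)^C$.
\end{proof}

Lastly, finite width follows from a uniform norm version of the sampling scheme of \citet{jtx}.

\begin{lemma}\label{lem:sample}
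Let $\cT=(0,\dots,0,p)$, and set $\tau_j:=\tw_j+s_j\cT(\tw_j)/(\gamma\sqrt n)$. The expected $\un{\cdot}$ distance between \eqref{eq:ntk} and $f_\cT$ is at most $C\sqrt d\,(\gamma+B(\cT)/\sqrt n)$. Consequently, if $\un{f-f_\cT}\le9\eps$, then the choice $\gamma=c\eps/\sqrt d$ gives $n_{10\eps}(f)\le1+Cd\,B(\cT)^2/\eps^2$.
\end{lemma}

\section{Hard targets via lattices}\label{sec:lower}

Say that $\cV$ is an \emph{invariant model of dimension $D$} if it is the span of $D$ random bounded Borel functions on the unit sphere, and its law is unchanged by rotations of the input. The NTK of width $n$ is an invariant model of dimension $n(d+1)$. Gaussian random features and tangent kernels of deep Gaussian networks are further examples.

\begin{theorem}\label{thm:hard}
There are absolute constants $C_0\ge2$ and $\eps_1>0$ with the following property. Let $d\ge4$, $L\ge1$, and positive integers $q,N$ with $qN\le d/2$ be given. There is an $L$-Lipschitz $f:\R^d\to[0,1]$, depending only on the first $qN$ coordinates, such that the following hold with $V:=L^2NC_0^q$.
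\begin{enumerate}
\item $f$ is a wave mixture of mass $V$, and for every $\eps\in(0,1]$ it is within $\eps$, in $\un{\cdot}$, of a ReLU network of width at most $C(V/\eps)^2$.
\item There is a distribution $P$ on the unit sphere such that every invariant model $\cV$ of dimension $D$ satisfies
\[
\Pr\Big[\exists v\in\cV:\ \|f-v\|_{L_2(P)}\le\eps_1\Big]\le CD\bigg(1+\frac{Lq\sqrt N}{d}\bigg)^{-d/32}.
\]
\end{enumerate}
\end{theorem}

The target is an average of $N$ functions, each acting on its own block of $q$ coordinates. A ReLU network treats the blocks separately and pays $e^{O(q)}$ for each. The NTK pays for the polynomial degree of the average, as the next lemma shows.

\begin{lemma}\label{lem:lift}
Let $d\ge4$, $d_1\le d/2$, and $f(x)=g(x_1,\dots,x_{d_1})$ with $g$ continuous and $\un f\le1$. Suppose every polynomial of degree at most $\ell$ has uniform distance at least $\beta>0$ from $g$ on $\{y\in\R^{d_1}:\|y\|\le1/2\}$. Then there is a distribution $P$ on the unit sphere such that every invariant model $\cV$ of dimension $D$ satisfies
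\[
\Pr\Big[\exists v\in\cV:\ \|f-v\|_{L_2(P)}\le\beta/4\Big]\le\frac{48D}{\beta^2}\Big(1+\frac\ell d\Big)^{-d/32}.
\]
\end{lemma}

To bound the degree, it suffices to find two distributions which the target distinguishes and polynomials do not. These will be products of the following objects. Write $\sinc(s):=\sin(s)/s$.

\begin{definition}\label{def:pair}
For $K\ge1$, a \emph{$K$-pair} on $\R^q$ consists of probability measures $\pi_+,\pi_-$ with finite moments of all orders and $\int\|z\|^2d\pi_\pm\le K$, whose characteristic functions agree on $\{\|\xi\|<q/2\}$. For $a\in(0,1/K]$, set $\ell:=\lfloor q/(8a)\rfloor$, and let $\pi^a_\pm$ be the probability measure whose density with respect to $\pi_\pm$ is proportional to $\sinc^{2\ell}(a\|z\|)$.
\end{definition}

Polynomials grow quickly outside the ball, so the distributions need thin tails. The factor $\sinc^{2\ell}$ provides them, and since it contains only low frequencies, the moments still match exactly.

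\begin{lemma}\label{lem:degree}
Let $\pi_\pm$ be a $K$-pair on $\R^q$, let $a\le1/(K\sqrt N)$, and let $\Pi_\pm$ be the law of $y=\frac a{24}(z_1,\dots,z_N)$ with independent $z_b\sim\pi^a_\pm$. Let $g:\R^{qN}\to\R$ be continuous with $|g(y)|\le\max\{1,\|y\|\}$. Suppose
\[
\int g\,d\Pi_+-\int g\,d\Pi_-\ge\beta,\qquad\text{where }12\cdot16^{-\ell}\le\beta\le1.
\]
Then every polynomial of degree at most $\ell$ has uniform distance at least $\beta/4$ from $g$ on $\{\|y\|\le1/2\}$.
\end{lemma}

Blocks of size $q=1$ already give the example from the introduction.

\begin{proposition}\label{prop:l1}
Let $f(x):=d^{-1/2}\sum_{i\le d/2}|x_i|$. There is an absolute constant $c>0$ such that $n_c(f)\ge e^{c\sqrt d}$ for all sufficiently large $d$.
\end{proposition}

Obtaining the factor $\sqrt{\ln m}$ requires blocks of size $q\approx\ln m$, and pairs whose constants do not deteriorate with $q$. The construction compares a smooth density with its restriction to a lattice.

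\begin{lemma}\label{lem:gadget}
For every $q\ge1$ there are a $41$-pair $\pi_\pm$ on $\R^q$ and a $1$-Lipschitz $h:\R^q\to[0,1]$ such that
\[
\int h\,d\pi^a_+-\int h\,d\pi^a_-\ge\frac1{50}\qquad\text{for all }a\in(0,1/41].
\]
Moreover $h(z)=\int e^{i\ip{\xi}{z}}d\mu(\xi)$ for a complex measure $\mu$ with $\int(1+\|\xi\|)^2d|\mu|\le C^q$.
\end{lemma}

Theorem~\ref{thm:hard} follows by averaging rescaled copies of $h$ over the blocks. The two halves of the main theorem can now be combined.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\eps_0:=\eps_1/10$. Since $\ln m\le d$, it holds that $\ln\Gamma\ge\frac12\sqrt{d\ln m}\ge\frac12\ln m$. In particular $2dL/\eps\le\Gamma^{2/C}$, where $C$ is the constant in the assumption on $m$.

For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=\eps/L$. Then $\Lambda=O(\ln m)$ and $k/d=O((L/\eps)\sqrt{\ln(m)/d})$, so Bernoulli's inequality gives $B(\cT)\le\Gamma^{O(1/\eps)}$. Lemma~\ref{lem:sample} finishes this direction.

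For the lower bound, apply Theorem~\ref{thm:hard} with $q:=\lfloor c_1\ln m\rfloor$ and $N:=\lfloor d/(2q)\rfloor$, where $c_1\le1/4$ is small enough that $C_0^{2q}\le\sqrt m$. For $C$ large, $d\ge4$, both integers are positive, and the width in part~1 is at most $m$; thus $f\in\cF$. Moreover $q\sqrt N=\Omega(\sqrt{d\ln m})$, so part~2 gives $n_{10\eps}(f)\ge\Gamma^{\Omega(1)}/O(d)$. The denominator is absorbed when $C$ is large.
\end{proof}

\section{Optimal transport, and the extent of the NTK regime}\label{sec:ot}

The law of a random weight $\theta$ is within $\infty$-Wasserstein distance $\rho$ of initialization if $\theta$ can be coupled to a standard Gaussian $\tw$ so that $\|\theta-\tw\|\le\rho$ almost surely. Such a law can be singular with respect to the Gaussian, so it cannot simply be written as a reweighting. Continuity of the target is enough to overcome this.

\begin{theorem}\label{thm:ot}
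Let $f\in\cC(\eps,\delta)$ be within $\eps$, in $\un{\cdot}$, of $x\mapsto\lambda\,\E[a\,\sigma(\ip{\theta}{\tx})]$. Here $\lambda\ge1$, the pair $(a,\theta)$ is random with $|a|\le1$, and the law of $\theta$ is within $\infty$-Wasserstein distance $\rho$ of the standard Gaussian. Define $\Lambda:=\ln(8\lambda^2(1+\rho^2)/\eps^2)$. Then some transport mapping $\cT=(0,\dots,0,p)$ satisfies
\[
\un{f-f_\cT}\le9\eps\qquad\text{and}\qquad\ln B(\cT)\le\frac{C\sqrt\Lambda\,(\rho+\sqrt\Lambda)}{\delta}.
\]
\end{theorem}

The dimension disappears for the following reason. A node with weight $w+\Delta$ contributes frequencies $t(w+\Delta)$. After smoothing these have length at most about $\sqrt{d\Lambda}/\delta$, and $\|w\|\approx\sqrt d$, so $|t|$ is at most about $\sqrt\Lambda/\delta$. By Lemma~\ref{lem:transport}, the Gaussian part $tw$ is cheap, and only the displacement $t\Delta$ is charged exponentially.

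This reasoning can be reversed: with a polynomial mass to spend, nodes which move by $\rho$ can produce every frequency up to about $\rho\sqrt{\ln m}$. They can therefore produce the targets of Section~\ref{sec:lower} on about $\rho^2$ coordinates.

\begin{theorem}\label{thm:otlower}
Let $\eps\in(0,1]$, $m\ge(2d/\eps)^C$, and $(C/\eps)\sqrt{\ln m}\le\rho\le\sqrt d$, where $C$ is sufficiently large. There is a $1$-Lipschitz $(m,\rho,\eps)$-reachable $f:\Ball\to[0,1]$ with $\ln n_{\eps_1}(f)\ge c\,\eps\,\rho\sqrt{\ln m}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:move}]
The lower bound is Theorem~\ref{thm:otlower}, with $\eps_0=\eps_1/10$. For the upper bound, choose the successful parameters measurably in the initialization; this is possible because $(a_j,\theta_j-\tw_j)_{j=1}^m$ ranges over a compact set and the error is continuous. On the failure event set $a_j=0$ and $\theta_j=\tw_j$. The average of the network, conditioned on success, is within $\eps$ of $f$. It equals $\lambda\E[a_J\sigma(\ip{\theta_J}{\tx})]$, where $J$ is a uniform index and $\lambda=m/\Pr[\text{success}]\le2m$. Apply Theorem~\ref{thm:ot} with $\delta=\eps$ and $\Lambda=O(\ln m)$, followed by Lemma~\ref{lem:sample}.
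\end{proof}

\section{Open problems}\label{sec:open}

The exponents here match only at fixed accuracy. What is their correct dependence on $\eps$, and can the factor $10$ in the accuracy be brought close to $1$? Theorem~\ref{thm:move} is moreover sharp only for a fixed Lipschitz constant, and the joint dependence on $\rho$ and $\delta$ is not determined.

The upper bounds require the ReLU network to be accurate on the whole ball. Which distributions $P$ allow this to be weakened to accuracy in $L_2(P)$?

The results concern approximation, but they bear on learning. The function $f_\cT$ has norm at most $B(\cT)$ in the Hilbert space of the infinite width NTK. Standard kernel bounds \citep{sss} therefore show that $1$-Lipschitz shallow networks of polynomial width can be learned to fixed accuracy, under any distribution, in time $\exp(O(\sqrt{d\ln d}))$. Can gradient descent on the ReLU network do better? The distributions in Section~\ref{sec:lower} may reveal the blocks to a method which adapts its features.

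Lastly, is there a similar law for deeper networks, with a transport cost for each layer?

\appendix

\section{Technical lemmas}

\paragraph{Elementary estimates.} The following standard facts are used repeatedly.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item For standard Gaussian $w\in\R^d$ and $\Lambda>0$, each of the events $\|w\|>\sqrt d+\sqrt{2\Lambda}$ and $\|w\|<\sqrt d-1-\sqrt{2\Lambda}$ has probability at most $e^{-\Lambda}$.
\item For $R>0$, define $\sigma_R(z):=\max\{0,R-|z-R|\}$. Then $\sigma_R=\sigma$ on $(-\infty,R]$, and $|\sigma(z)-\sigma_R(z)|\le z^2/R$ everywhere. Moreover $\sigma_R(z)=R\,\E e^{it(z-R)}$ for some real random variable $t$.
\item For every integer $J\ge1$ there are reals $c_J,\dots,c_{2J}$ with $\sum_j|c_j|\le9^J$ and
\[
\Big|1-\sum_{j=J}^{2J}c_je^{-j\|x\|^2/2}\Big|\le e^{-J/25}\qquad\text{for all }x\in\Ball.
\]
\item For all real $s$, it holds that $1-s^2/3\le\sinc^2(s)\le(1+s^2/3)^{-1}$.
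\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item This is Gaussian concentration for the norm, with $\sqrt{d-1}\le\E\|w\|\le\sqrt d$.
\item For $z>R$, note $0\le\sigma(z)-\sigma_R(z)\le z\le z^2/R$. The function $\max\{0,1-|z|/R\}$ is the characteristic function of a Fej\'er density.
\item Expand $\sum_{i\ge J}\binom{2J}{i}u^i(1-u)^{2J-i}=\sum_{j=J}^{2J}c_ju^j$. The coefficients have absolute sum at most $3^{2J}$. For $u=e^{-\|x\|^2/2}\ge0.6$, Hoeffding's inequality places this binomial tail in $[1-e^{-J/25},1]$.
\item The lower bound follows from $\cos(2s)\le1-2s^2+2s^4/3$. The upper bound follows from $\sin^2s\le1$ when $s^2\ge3/2$. For $0<|s|<\pi$, it follows from the series $1/\sin^2s=s^{-2}+1/3+\cdots$, whose coefficients are positive.\qedhere
\end{enumerate}
\end{proof}

\paragraph{ReLU representation and sampling.}

\begin{lemma}\label{lem:relu}
\begin{enumerate}
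\item Let $R\ge1$, $s\ge0$ and $|Z|\le1$, and let $b'$ be uniform on $[-2R,2R]$. There is a function $A$ with $|A|\le CR(1+s)^2$ such that, for all real $z$,
\[
\big|\RE(Ze^{isz})-\E[A(b')\sigma(z+b')]\big|\le\one[|z|>R].
\]
\item Let $(A_j,\theta_j)_{j=1}^m$ be independent copies of $(A,\theta)$, where $|A|\le A_0$. Then
\[
\E\sup_{x\in\Ball}\Big|\frac1m\sum_jA_j\sigma(\ip{\theta_j}{\tx})-\E[A\sigma(\ip{\theta}{\tx})]\Big|\le6A_0\sqrt{\frac{\E\|\theta\|^2}{m}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The function $\phi(z):=\chi(z/R)\RE(Ze^{isz})$ has compact support, so $\phi(z)=\int\phi''(-b)\sigma(z+b)\,db$. Take $A(b):=4R\,\phi''(-b)$.

For the second part, symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.12]{lt} bound the left side by $\frac{4A_0}m\E\sup_{x\in\Ball}|\ip{\sum_j\varepsilon_j\theta_j}{\tx}|$, with independent signs $\varepsilon_j$. Now use $\|\tx\|\le\sqrt2$ and Jensen's inequality.
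\end{proof}

\section{Deferred proofs from Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
In this proof, $\poly$ denotes any quantity bounded by $(2md/\delta)^C$. Let $F$ be the network, so that $\un F\le2$. Set $r:=\delta/10$ and $\Ball':=(1-4r)\Ball$. Let $Y$ be the sum of two independent uniform points of $(r/2)\Ball$, and define $\bar F(x):=\E F(x+Y)$ on $\Ball'$.

For a function on $\Ball'$, let $\|\cdot\|_\cA$ be the infimum of the masses of wave mixtures which agree with it on $\Ball'$. This is a submultiplicative norm, and it dominates the supremum norm. It suffices to prove $\|\bar F\|_\cA\le\poly$. Indeed, $g(x):=\bar F((1-4r)x)$ averages $F$ over points of $\Ball$ within $5r\le\delta$ of $x$, whereby $\un{f-g}\le2\eps$.

\emph{Step 1: normal form.} Write $z_\theta(x):=\ip{\theta}{\tx}$. Use $\sigma(z)=(z+|z|)/2$, merge nodes which share a hyperplane, and collect those which are affine on $\Ball$. On $\Ball$, this expresses $F$ as an affine function plus at most $m$ terms $a_j|z_{\theta_j}|$, where
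\[
\theta_j=(u_j,b_j),\qquad\|u_j\|=1,\qquad|b_j|\le1,\qquad\theta_j\ne\pm\theta_l\ \text{ for }j\ne l.
\]
Since $Y$ is rotation invariant, $\bar F$ is an affine function plus $\sum_ja_j\phi(z_{\theta_j})$, where $\phi(z):=\E|z+Y_1|$. The function $\phi$ is even, and equals $|z|$ for $|z|\ge r$.

\emph{Step 2: one node.} Since $z=\sigma(z)-\sigma(-z)$, Lemma~\ref{lem:basic}(2) gives $\|z_\theta\|_\cA\le3\|\theta\|$. Next, $\phi''=2p_0*p_0$, where $p_0$ is the marginal density of the uniform distribution on $(r/2)\Ball$. Comparing this ball with an inscribed double cone shows $p_0\le d/r$. Thus $\phi''$ is continuous and positive definite with $\phi''(0)\le2d/r$, and Bochner's theorem gives $\|\phi''(z_\theta)\|_\cA\le2d/r$ for every $\theta$. Now apply
\[
\chi(z_\theta)-\chi(z_{\theta'})=z_{\theta-\theta'}\int_0^1\chi'\big(z_{\theta'+s(\theta-\theta')}\big)\,ds
\]
first with $\chi=\phi'$ and then with $\chi=\phi$, noting that $\phi'(0)=0$ and $\phi(0)\le r$. It follows that on $\{\|\theta\|\le2\}$, the maps $\theta\mapsto\phi'(z_\theta)$ and $\theta\mapsto\phi(z_\theta)$ are $\poly$-bounded and $\poly$-Lipschitz in $\|\cdot\|_\cA$. The same then holds for the vector of $d+1$ functions
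\[
\psi(\theta):=\tx\,\phi'(z_\theta)+(u,0)\big(\phi(z_\theta)-z_\theta\phi'(z_\theta)\big),\qquad\theta=(u,b),
\]
where a vector of functions is measured by the Euclidean norm of its coordinate norms. When $\|u\|=1$, this vector satisfies $\ip{\theta}{\psi(\theta)}=\phi(z_\theta)$.

\emph{Step 3: localization.} Let $I:=\{i:|b_i|\le1-3r\}$. For $j\notin I$, the function $\phi(z_{\theta_j})$ is affine on $\Ball'$. For $i\in I$, define
\[
\kappa_i(\theta):=\max\Big\{0,\ 1-\frac{10}r\dist(\theta,\{\pm\theta_i\})\Big\},
\qquad
\omega_i:=\kappa_i\prod_{l\in I,\ l<i}(1-\kappa_l).
\]
The $\omega_i$ are even and $\poly$-Lipschitz, and $\sum_i\omega_i(\theta_j)=1$ for $j\in I$. Hence $\bar F-\sum_{i\in I}S_i$ is affine on $\Ball'$, where
\[
S_i:=\sum_ja_j\,\omega_i(\theta_j)\,\phi(z_{\theta_j}).
\]
It remains to show that $\|S_i\|_\cA\le\poly$ for each $i\in I$. The affine remainder is then bounded by $2+\poly$ on $\Ball'$, so its coefficients and its norm are also at most $\poly$.

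\emph{Step 4: a random segment.} Fix $i\in I$, and flip the signs of the $\theta_j$ so that $\ip{u_j}{u_i}\ge0$ for all $j$. This changes neither $F$ nor $S_i$. Call $j$ \emph{near} if $\|\theta_j-\theta_i\|<r/10$; only near indices contribute to $S_i$. Let $y$ be uniform in the axis-parallel cube with center $-b_iu_i$ and side $h:=r/(10\sqrt d)$, and consider the segment $x(t):=y+tu_i$ for $|t|\le r$. It lies in the interior of $\Ball$.

When $\ip{u_j}{u_i}>0$, let $t_j$ solve $z_{\theta_j}(x(t_j))=0$. Almost surely these times are distinct, and the remaining hyperplanes miss the segment. A near $j$ has $\ip{u_j}{u_i}\ge1/2$ and $|z_{\theta_j}(y)|\le r/20+\sqrt2\,r/10\le r/5$, and so $|t_j|\le r/2$.

Let $j$ be near, and let $l\ne j$ have a crossing time. Set $\lambda:=\ip{u_l}{u_i}/\ip{u_j}{u_i}>0$ and $v:=\theta_l-\lambda\theta_j$. Then
\[
|z_v(y)|=|z_{\theta_l}(x(t_j))|\le|t_j-t_l|.
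\]
As $u_j$ and $u_l$ are unit vectors, $|1-\lambda|\le\|v\|$, and therefore $\|\theta_l-\theta_j\|\le3\|v\|$. If the first $d$ coordinates of $v$ have norm at most $\|v\|/3$, then $|z_v(y)|\ge\|v\|/2$. Otherwise one of them has magnitude at least $\|v\|/(3\sqrt d)$, and conditioning on the other coordinates of $y$ gives $\Pr[|z_v(y)|\le\eta\|v\|]\le6\eta\sqrt d/h$. Take $\eta:=h/(24m^2\sqrt d)$. By a union bound, with probability at least $3/4$,
\begin{equation}\label{eq:sep}
\|\theta_j-\theta_l\|\le\frac3\eta\,|t_j-t_l|\qquad\text{for all such pairs }(j,l).
\end{equation}

Away from the crossings, $F$ agrees near $x(t)$ with $z_{G(t)}$ for some $G(t)\in\R^{d+1}$, and $\|G(t)\|\le2+2\|\nabla F(x(t))\|$. For fixed $t$, the point $x(t)$ is uniform in a cube of side $h$ inside $\Ball$. Along any axis-parallel line through that cube, $F$ has at most $m+1$ affine pieces, each with variation at most $4$. Each partial derivative thus has expected magnitude at most $4(m+1)/h$. By Markov's inequality, there is a choice of $y$ satisfying both \eqref{eq:sep} and
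\begin{equation}\label{eq:grad}
\int_{-r}^r\|G(t)\|\,dt\le\poly.
\end{equation}

\emph{Step 5: summation by parts.} List the crossings inside the segment as $t_{j_1}<\dots<t_{j_M}$. They cut it into intervals $I_0,\dots,I_M$, on which $G$ takes values $G_0,\dots,G_M$ with $G_l-G_{l-1}=2a_{j_l}\theta_{j_l}$. Put $\Psi_l:=\omega_i(\theta_{j_l})\psi(\theta_{j_l})$ and $\Psi_0:=\Psi_{M+1}:=0$. All near indices appear in the list, so
\[
2S_i=\sum_{l=1}^M\ip{G_l-G_{l-1}}{\Psi_l}=\sum_{l=0}^M\ip{G_l}{\Psi_l-\Psi_{l+1}}.
\]
In every case $\|\Psi_l-\Psi_{l+1}\|_\cA\le\poly\cdot|I_l|$. If neither endpoint of $I_l$ is a near crossing, the difference vanishes. If one endpoint is a near crossing and the other is $\pm r$, then $|I_l|\ge r/2$. In the remaining case, use \eqref{eq:sep} and the Lipschitz bound on $\omega_i\psi$. Together with \eqref{eq:grad}, this gives $\|S_i\|_\cA\le\poly\cdot\sum_l\|G_l\|\,|I_l|\le\poly$.
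\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Let $\alpha:=\delta/(2\sqrt d+2\sqrt{2\Lambda})$. For $x\in\Ball$, set $x':=(1-\delta/2)x+\alpha v$ with $v$ standard Gaussian. By Lemma~\ref{lem:basic}(1), with probability at least $1-e^{-\Lambda}$ it holds that $\alpha\|v\|\le\delta/2$, and then $x'\in\Ball$ and $\|x-x'\|\le\delta$. Since $|g|\le V$ everywhere,
\[
|f(x)-\E g(x')|\le\eps+\un{f-g}+(1+V)e^{-\Lambda}\le\un{f-g}+2\eps.
\]
Furthermore $\E g(x')=V\E[Ze^{-\alpha^2\|\xi\|^2/2}e^{i(1-\delta/2)\ip{\xi}{x}}]$. Define
\[
Z':=Ze^{-\alpha^2\|\xi\|^2/2}\,\one\big[\|\xi\|\le\sqrt{2\Lambda}/\alpha\big].
\]
The indicator costs at most $Ve^{-\Lambda}\le\eps$, and $\sqrt{2\Lambda}/\alpha\le4\sqrt\Lambda(\sqrt d+\sqrt\Lambda)/\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Write $H:=(1+k/d)^d$ and $\kappa:=\min\{k,d\}$, so that $k\le H$ and $e^\kappa\le H^2$. Set $J:=\lceil\kappa+25\ln(2V/\eps)\rceil$, and take $(c_j)$ from Lemma~\ref{lem:basic}(3). Then
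\[
g_1(x):=g(x)\sum_{j=J}^{2J}c_je^{-j\|x\|^2/2}\qquad\text{satisfies}\qquad\un{g-g_1}\le\eps.
\]

\emph{Gaussian frequencies.} Independently of everything else, draw $j$ with probability $|c_j|/\|c\|_1$, set $r^2:=j+k^2/d$, and draw $v\sim N(0,r^2I)$. Let $D$ be the ratio of the densities of $N(\xi,jI)$ and $N(0,r^2I)$, evaluated at $v$. Integrating over $v$ alone gives $\E_v[De^{i\ip vx}]=e^{i\ip\xi x-j\|x\|^2/2}$, and
\[
\E_vD^2=\Big(\frac{r^4}{j(2r^2-j)}\Big)^{d/2}\exp\Big(\frac{\|\xi\|^2}{2r^2-j}\Big)\le\Big(\frac{r^2}{j}\Big)^{d/2}e^{k^2/r^2}\le He^\kappa\le H^3.
\]
The second inequality uses $r^2/j\le(1+k/d)^2$ and $k^2/r^2\le\kappa$. Both follow from $j\ge\kappa$, by considering $k\le d$ and $k>d$ separately.

Put $s:=\sqrt{t^2+r^2}$ and $w':=(tw+v)/s$. Conditionally on $(t,j)$, the vector $w'$ is standard Gaussian, and hence it is so unconditionally. With $Y:=V\|c\|_1\operatorname{sgn}(c_j)ZD$,
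\[
g_1(x)=\E\big[Ye^{is\ip{w'}{x}}\big],\qquad
\sqrt{\E|Y|^2}\le A:=V9^JH^{3/2},\qquad
s\le S:=t_0+\sqrt{2J}+k.
\]
Replacing $Y$ by $Y':=Y\,\one[|Y|\le A^2/\eps]$ changes $g_1$ by at most $\eps$.

\emph{Thresholds.} Define $R>0$ by $e^{R^2/2}=8A^2/\eps^2$. The function
\[
z\mapsto e^{-isR}+\int_{-R}^Ris\,e^{-isb}\sigma'(z+b)\,db
\]
equals $e^{isz}$ for $|z|\le R$, and has modulus $1$ elsewhere. By Cauchy--Schwarz, substituting it for $e^{isz}$ at $z=\ip{w'}{x}$ costs at most $2A\sqrt{2e^{-R^2/2}}=\eps$. Since $\E\sigma'(\ip{\tw}{\tx})=1/2$, the real part of the result is $f_\cT(x)$ for
\[
p(w,b):=\RE\Big(2\,\E[Y'e^{-isR}]+\one[|b|\le R]\,\sqrt{2\pi}\,e^{b^2/2}\;\E\big[Y'is\,e^{-isb}\,\big|\,w'=w\big]\Big).
\]
The total error is at most $3\eps$, and $|p|\le C(1+S)A^4/\eps^3$. Finally, $A$ and $1+S$ are at most $(2V(1+t_0)H/\eps)^C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
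With these weights, \eqref{eq:ntk} equals
\[
\frac\gamma{\sqrt n}\sum_js_j\sigma(\ip{\tw_j}{\tx})+\frac1n\sum_jp(\tw_j)\sigma'(\ip{\tw_j}{\tx}).
\]
The first sum has mean zero, and its expected uniform norm is at most $6\gamma\sqrt{d+1}$ by Lemma~\ref{lem:relu}(2). The second has mean $f_\cT(x)$. By symmetrization and contraction, its expected uniform deviation is at most $CB(\cT)$ times the Rademacher complexity of homogeneous halfspaces in $\R^{d+1}$. That class has VC dimension $d+1$, and hence complexity at most $C\sqrt{d/n}$ \citep[Section~8.3]{vershynin}. Markov's inequality gives the final claim.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:lower}}

Let $U$ be the uniform distribution on the unit sphere of $\R^d$, and let $P_j$ be the associated Gegenbauer polynomial of degree $j$, normalized by $P_j(1)=1$. Two classical facts will be used \citep[Chapter~2]{atkinson}. If a polynomial $e$ has spherical harmonic components $e_j$, and $O$ is a Haar rotation, then
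\begin{equation}\label{eq:addition}
\E_O[e(Ox)e(Ox')]=\sum_j\|e_j\|_{L_2(U)}^2P_j(\ip x{x'}).
\end{equation}
Secondly, if $\zeta$ is a coordinate of a uniform unit vector in $\R^{d-1}$, then Laplace's formula reads
\begin{equation}\label{eq:laplace}
P_j(t)=\E\big(t+i\zeta\sqrt{1-t^2}\big)^j.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Note that $\beta\le1$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu_0$ on $\{\|y\|\le1/2\}$ with total variation $1$ which annihilates polynomials of degree at most $\ell$ and has $\int g\,d\nu_0\ge\beta$. Let $\nu$ be its image under
\[
y\mapsto x=\big(y,\sqrt{1-\|y\|^2}\,\omega\big),\qquad\omega\text{ a uniform unit vector in }\R^{d-d_1}.
\]
Averaging a polynomial in $x$ over $\omega$ gives a polynomial in $y$ of no larger degree. Thus $\nu$ also annihilates polynomials of degree at most $\ell$, has total variation $1$, and satisfies $\int f\,d\nu\ge\beta$. Set $P:=(|\nu|+U)/2$.

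\emph{Harmonics of $\nu$.} The first claim is that, for every $j$,
\begin{equation}\label{eq:eta}
\Big|\iint P_j(\ip x{x'})\,d\nu(x)\,d\nu(x')\Big|\le\eta:=3(1+\ell/d)^{-d/32}.
\end{equation}
The integral vanishes for $j\le\ell$, so let $j>\ell$ and fix $y,y'$. Then $t:=\ip x{x'}=\ip y{y'}+r\zeta'$, where $\zeta':=\ip{\omega}{\omega'}$ and $r:=\sqrt{(1-\|y\|^2)(1-\|y'\|^2)}\ge3/4$. Since $|\ip y{y'}|+r\le1$,
\[
1-t^2\ge1-|t|\ge\tfrac34(1-|\zeta'|)\ge\tfrac38(1-\zeta'^2).
\]
By \eqref{eq:laplace},
\[
\E|P_j(t)|\le\E\big(1-(1-t^2)(1-\zeta^2)\big)^{j/2}\le\E\exp\Big(-\frac{3\ell}{16}(1-\zeta'^2)(1-\zeta^2)\Big).
\]
Each of $1-\zeta^2$ and $1-\zeta'^2$ has a $\mathrm{Beta}(\alpha,1/2)$ law with $\alpha\ge d/8$. This law stochastically dominates $\mathrm{Beta}(\alpha,1)$, so each variable is below $s\in(0,1]$ with probability at most $s^{d/8}$. The last display is therefore at most $2s^{d/8}+e^{-3\ell s^2/16}$. Choose $s:=(1+\ell/d)^{-1/4}$. The inequality $u/\sqrt{1+u}\ge\ln(1+u)$ gives $\ell s^2\ge d\ln(1+\ell/d)$, which proves \eqref{eq:eta}.

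Combining \eqref{eq:addition} and \eqref{eq:eta}, every polynomial $e$ satisfies
\begin{equation}\label{eq:op}
\E_O\Big(\int e(Ox)\,d\nu(x)\Big)^2\le\eta\,\|e\|_{L_2(U)}^2.
\end{equation}
For any bounded Borel $e$, the left side is at most $\|e\|^2_{L_2(U)}$ by Cauchy--Schwarz. Since polynomials are dense in $L_2(U)$, \eqref{eq:op} extends to all such $e$.

\emph{The model.} By invariance, it suffices to fix $\cV$ and compose it with an independent Haar rotation $O$. Choose a basis of $\cV$ consisting of functions $e^{(1)},\dots,e^{(D')}$ orthonormal in $L_2(U)$, together with functions which vanish $U$-almost everywhere. By \eqref{eq:op}, the latter almost surely have $\nu$-integral zero after rotation.

If $\|f-v\circ O\|_{L_2(P)}\le\beta/4$, then the error is at most $\beta/2$ in both $L_2(|\nu|)$ and $L_2(U)$. Hence $\int v\circ O\,d\nu\ge\beta/2$ and $\|v\|_{L_2(U)}\le2$. By Cauchy--Schwarz,
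\[
\sum_{l=1}^{D'}\Big(\int e^{(l)}\circ O\,d\nu\Big)^2\ge\frac{\beta^2}{16}.
\]
The left side has expectation at most $D\eta$, and Markov's inequality completes the proof.
\end{proof}

The next two proofs use the following bound on the normalizers in Definition~\ref{def:pair}. By Jensen's inequality and Lemma~\ref{lem:basic}(4),
\begin{equation}\label{eq:norm}
\int\sinc^{2\ell}(a\|z\|)\,d\pi_\pm(z)\ge(1-a^2K/3)^\ell.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
\emph{Moments.} Since $\sinc$ is even and entire, $\chi(z):=\sinc^{2\ell}(a\|z\|)$ extends to an entire function on $\mathbb C^q$. The bounds $|\sinc(s)|\le e^{|\operatorname{Im}s|}$ and $|\operatorname{Im}(\sum_iz_i^2)^{1/2}|\le\|\operatorname{Im}z\|$ give $|\chi(z)|\le e^{2\ell a\|\operatorname{Im}z\|}$. By the Paley--Wiener--Schwartz theorem \citep[Theorem~7.3.1]{hormander}, the Fourier transform of $\chi$ is a distribution supported in the ball of radius $2\ell a\le q/4$.

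The Fourier transform of $\pi_+-\pi_-$ is smooth and vanishes on $\{\|\xi\|<q/2\}$. That of $\chi\cdot(\pi_+-\pi_-)$ is a multiple of the convolution of the two, and so vanishes near the origin. Hence $\chi\pi_+$ and $\chi\pi_-$ have the same total mass and the same moments. It follows that $\Pi_+$ and $\Pi_-$ have the same moments.

\emph{Tails.} Since $a^2KN\le1$, it holds that $(1-a^2K/3)^N\ge2/3$. By Lemma~\ref{lem:basic}(4) and \eqref{eq:norm}, the density of $(\pi^a_\pm)^{\otimes N}$ with respect to $\pi_\pm^{\otimes N}$ is at most
\[
\Big(\frac32\Big)^\ell\prod_{b=1}^N\Big(1+\frac{a^2\|z_b\|^2}{3}\Big)^{-\ell}
\le\Big(\frac32\Big)^\ell\big(1+192\|y\|^2\big)^{-\ell}\le\big(128\|y\|^2\big)^{-\ell}.
\]
Consequently $\int_{\|y\|>1/2}(4\|y\|)^\ell\,d\Pi_\pm\le16^{-\ell}$.

\emph{Conclusion.} The assumption on $\beta$ implies $\ell\ge1$. Suppose a polynomial $Q$ of degree at most $\ell$ has uniform distance less than $\beta/4$ from $g$ on $\{\|y\|\le1/2\}$. Then $|Q|\le2$ there. Chebyshev's extremal growth bound, applied on lines through the origin, gives $|Q(y)|\le2(4\|y\|)^\ell$ for $\|y\|>1/2$, and hence $|g(y)-Q(y)|\le3(4\|y\|)^\ell$ for such $y$. Therefore
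\[
\beta\le\int(g-Q)\,d(\Pi_+-\Pi_-)<\frac\beta2+6\cdot16^{-\ell}\le\beta,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Write $\hat u(\xi):=\int u(z)e^{-i\ip\xi z}dz$, let $\Ball_q$ be the unit ball of $\R^q$, and set $K:=41$.

\emph{The density.} On $\Ball_q$, the function $u(\xi):=1-\|\xi\|^2$ vanishes at the boundary and satisfies
\[
\frac{\int\|\nabla u\|^2}{\int u^2}=\frac{q(q+4)}2\le\frac{5q^2}2.
\]
After rescaling to radius $q/4$, this quotient is at most $40$. By approximation, there is a smooth $\hat\varphi$, compactly supported in the open ball of radius $q/4$, with quotient at most $41$ and $\|\varphi\|_{L_2}=1$. Then $W:=|\varphi|^2$ is a Schwartz probability density, and $\hat W$ is supported in $\{\|\xi\|<q/2\}$. Plancherel's theorem gives $\int\|z\|^2W(z)\,dz\le41$.

\emph{The lattice.} The Minkowski--Hlawka theorem provides a lattice packing of $\R^q$ with density at least $2^{-q}$ \citep[Chapter~1]{conway}. After scaling, this is a lattice $\cL^*$ with minimum distance $q$ and covolume at most $\vol(q\Ball_q)$. Let $\cL:=\{z:\ip zv\in2\pi\mathbb Z\text{ for all }v\in\cL^*\}$, and let $\Delta$ be its covolume. Since $\vol(\Ball_q)^2\le(2\pi e/q)^q$,
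\[
\Delta\ge\frac{(2\pi)^q}{q^q\vol(\Ball_q)}\ge e^{-q}\vol(\Ball_q).
\]
Let $\pi_-$ have density $W$, and let $\pi_+$ place mass $\Delta\cdot W(z)$ at each $z\in\cL$. Poisson summation gives $\hat\pi_+(\xi)=\sum_{v\in\cL^*}\hat W(\xi+v)$, which equals $\hat W(\xi)$ for $\|\xi\|<q/2$. Thus $\pi_+$ is a probability measure with the same moments as $\pi_-$, and the two form a $41$-pair. Poisson summation also gives $\sum_{z'\in\cL}W(z+z')=1/\Delta$ for every $z$, whereby
\[
\pi_-\big(\cL+\tfrac1{12}\Ball_q\big)\le\frac{\vol(\frac1{12}\Ball_q)}{\Delta}\le(e/12)^q.
\]

\emph{The reweighting.} Let $a\le1/K$. The right side of \eqref{eq:norm} is at least $e^{-\ell a^2K/2}\ge e^{-q/16}$, so
\[
\pi^a_-\big(\cL+\tfrac1{12}\Ball_q\big)\le(e^{17/16}/12)^q\le1/4.
\]
When $\|z\|^2\ge2K$, the density of $\pi^a_+$ with respect to $\pi_+$ is at most $[(1+2a^2K/3)(1-a^2K/3)]^{-\ell}\le1$. Hence $\pi^a_+(\|z\|>13)\le41/169\le1/4$. Define
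\[
h_0(z):=\max\big\{0,\ \tfrac1{12}-\dist(z,\cL\cap13\Ball_q)\big\}.
\]
This function is $1$-Lipschitz and supported in $14\Ball_q$, and $\int h_0\,d(\pi^a_+-\pi^a_-)\ge\frac1{12}(\frac34-\frac14)=\frac1{24}$.

\emph{The function.} Let $\kappa$ be the probability density proportional to $\max\{0,1-100\|z\|\}$, and set $h:=h_0*\kappa$. Then $h$ is $1$-Lipschitz and $|h-h_0|\le1/100$, so the gap is at least $1/24-1/50\ge1/50$. Writing $v_0:=\vol(\Ball_q/100)$, it holds that $\kappa\le(q+1)/v_0$ and $\|\nabla\kappa\|\le100(q+1)/v_0$. By Cauchy--Schwarz and Plancherel,
\[
\frac1{(2\pi)^q}\int(1+\|\xi\|)^2|\hat h(\xi)|\,d\xi
\le\big(\|h_0\|_{L_2}+\|\nabla h_0\|_{L_2}\big)\big(\|\kappa\|_{L_2}+\|\nabla\kappa\|_{L_2}\big)
\le202(q+1)\,1400^{q/2}.
\]
Fourier inversion now provides $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $\pi_\pm$ and $h$ from Lemma~\ref{lem:gadget}, and set $K:=41$ and $a:=1/(KL\sqrt N)$. Split the first $qN$ coordinates of $x$ into blocks $y_1,\dots,y_N\in\R^q$, and define
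\[
f(x):=g(y):=\frac1{24KN}\sum_{b=1}^Nh\Big(\frac{24\,y_b}{a}\Big).
\]
Its values lie in $[0,1]$, and by Cauchy--Schwarz its Lipschitz constant is at most $1/(Ka\sqrt N)=L$.

For part~1, Lemma~\ref{lem:gadget} gives $f(x)=\int e^{i\ip\xi x}d\mu_f(\xi)$ with
\[
\int(1+\|\xi\|)^2d|\mu_f|\le\frac{(24/a)^2C^q}{24K}\le V
\]
for a suitable $C_0$. Draw $\xi$ with probability proportional to $(1+\|\xi\|)^2|\mu_f|$. Apply Lemma~\ref{lem:relu}(1) with $R=1$, $s=\|\xi\|$, and $z=\ip{\xi/\|\xi\|}{x}$, using any unit vector if $\xi=0$. On $\Ball$, this writes $f(x)=\E[A\sigma(\ip\theta\tx)]$ with $|A|\le CV$ and $\|\theta\|\le3$. Lemma~\ref{lem:relu}(2) then gives the network.

For part~2, the gap $\int g\,d(\Pi_+-\Pi_-)$ is at least $\beta:=1/(50\cdot24K)$. Moreover $\ell=\lfloor41Lq\sqrt N/8\rfloor\ge\max\{5,Lq\sqrt N\}$, so that $12\cdot16^{-\ell}\le\beta$. Lemmas~\ref{lem:degree} and~\ref{lem:lift} give the claim with $\eps_1:=\beta/16$.
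\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
Let $u$ be a real Schwartz function on $\R$ whose Fourier transform is even, nonpositive, and supported in $\{1\le|\xi|\le2\}$, normalized by $\int|u|=2$. Since $\int u=0$, the positive and negative parts of $u$ are probability densities. They form a $K$-pair $\pi_\pm$ with $q=1$, for an absolute constant $K$. The identity $|z|=\frac1\pi\int(1-\cos\xi z)\,\xi^{-2}d\xi$ gives
\[
\int|z|\,d(\pi_+-\pi_-)=-\frac1\pi\int\frac{\hat u(\xi)}{\xi^2}\,d\xi>0.
\]
Set $N:=\lfloor d/2\rfloor$ and $a:=1/(K\sqrt N)$. As $d\to\infty$, it holds that $\ell a^2\le a/8\to0$, so $\sinc^{2\ell}(az)\to1$ pointwise. By dominated convergence, $\int|z|\,d(\pi^a_+-\pi^a_-)\ge c$ for large $d$. The function $g(y):=\|y\|_1/\sqrt d$ on $\R^N$ satisfies $|g(y)|\le\|y\|$, and
\[
\int g\,d(\Pi_+-\Pi_-)=\frac{aN}{24\sqrt d}\int|z|\,d(\pi^a_+-\pi^a_-)\ge c.
\]
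Since $\ell=\Theta(\sqrt d)$, Lemmas~\ref{lem:degree} and~\ref{lem:lift} finish the proof.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:ot}}

\begin{proof}[Proof of Theorem~\ref{thm:ot}]
Couple $\theta=(u,b')$ to a standard Gaussian $\tw=(w,b)$ with $\|\theta-\tw\|\le\rho$. Then $\E\ip\theta\tx^2\le4(1+\rho^2)$ for $x\in\Ball$. Set $R:=4\lambda(1+\rho^2)/\eps$ and $V:=\lambda R$, so that $\Lambda=\ln(2V/\eps)\ge2$. By Lemma~\ref{lem:basic}(2), replacing $\sigma$ with $\sigma_R$ changes the network by at most $\eps$. The result is a wave mixture of mass $V$ with frequency $tu$, where $t$ is independent of $(a,\theta,\tw)$.

Apply Lemma~\ref{lem:band}, and absorb the factor $1-\delta/2$ into $t$. Then $f$ is within $5\eps$ of
\[
g(x)=V\E\big[Ze^{it\ip ux}\big],\qquad\text{where }Z=0\text{ unless }|t|\,\|u\|\le k:=\frac{4\sqrt\Lambda(\sqrt d+\sqrt\Lambda)}\delta.
\]

Suppose first that $\sqrt d\le8(\rho+\sqrt\Lambda)$. Then $k\le36\sqrt\Lambda(\rho+\sqrt\Lambda)/\delta$. Since $g$ is a mixture with frequencies at most $k$, and $(1+k/d)^d\le e^k$, the claim follows from Lemma~\ref{lem:transport} with $t_0=0$.

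Otherwise, Lemma~\ref{lem:basic}(1) shows that outside an event of probability at most $e^{-\Lambda}$,
\[
\|u\|\ge\sqrt d-1-\sqrt{2\Lambda}-\rho\ge\sqrt d/2.
\]
Set $Z=0$ on the exceptional event, at a cost of at most $\eps$. Now $Z\ne0$ implies $|t|\le2k/\sqrt d\le t_0:=9\sqrt\Lambda/\delta$. Replacing $t$ by $t\,\one[|t|\le t_0]$ thus leaves the mixture unchanged, and keeps $t$ independent of $w$. Write $tu=tw+\xi$ with $\|\xi\|\le t_0\rho$. Lemma~\ref{lem:transport} gives total error at most $9\eps$, and
\[
\ln B(\cT)\le C\big(\Lambda+\ln(1+t_0)+t_0\rho\big)\le\frac{C\sqrt\Lambda(\rho+\sqrt\Lambda)}\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:otlower}]
Define
\[
\eta:=\frac\eps{10},\qquad q:=\lfloor c_1\ln m\rfloor,\qquad N:=\Big\lfloor\frac{(\eta\rho/16)^2}q\Big\rfloor,\qquad V:=NC_0^q,\qquad\Lambda:=\ln\frac{2dV}\eta.
\]
Let $c_2>0$ be an absolute constant to be fixed below. Choosing $c_1$ small, and then the constant in the statement large, ensures that $q,N\ge1$, $\rho\ge4$, $\Lambda\le c_2\ln m$, and $\sqrt\Lambda\le\eta\rho/16$. Also $qN\le(\eta\rho/16)^2\le d/2$. Let $f$ be the function from Theorem~\ref{thm:hard} with $L=1$.

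\emph{Hardness.} Since $c\,\eps\rho\sqrt{\ln m}\le q\sqrt N\le d$, part~2 of Theorem~\ref{thm:hard} gives
\[
\ln n_{\eps_1}(f)\ge\frac{q\sqrt N}{64}-\ln(Cd).
\]
The assumed lower bounds on $\rho$ and $m$ make the second term at most half of the first.

\emph{Reachability.} Apply Lemma~\ref{lem:band} to $f$ in dimension $qN$, with both continuity parameters equal to $\eta$. This gives a mixture of mass $V$, within $3\eta$ of $f$, whose frequencies satisfy $\|\xi\|\le4\sqrt\Lambda(\sqrt{qN}+\sqrt\Lambda)/\eta\le\rho\sqrt\Lambda/2$. Regard it as a function on $\R^d$, and multiply it by the sum in Lemma~\ref{lem:basic}(3) with $J:=\lceil25\Lambda\rceil$, at a cost of at most $\eta$. For standard Gaussian $w\in\R^d$,
\[
e^{i\ip\xi x-j\|x\|^2/2}=\E_w\,e^{i\sqrt j\ip{w+\Delta}{x}},\qquad\text{where }\Delta:=\frac\xi{\sqrt j}\text{ has }\|\Delta\|\le\frac\rho8.
\]
Hence $f$ is within $4\eta$ of $x\mapsto V9^J\,\E\RE[Ze^{i\sqrt j\ip{w+\Delta}x}]$, where $(Z,j,\Delta)$ is independent of $w$, $|Z|\le1$, and $j\le2J$.

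Now apply Lemma~\ref{lem:relu}(1) with $R=\rho/4$. The additional error is at most
\[
V9^J\Pr\big[|\ip wx|>\rho/8\big]\le2V9^Je^{-\rho^2/128}\le\eta,
\]
where the last step uses $\rho^2\ge160^2\Lambda$. Thus $f$ is within $5\eta$ of $x\mapsto\E[A\sigma(\ip\theta\tx)]$. Here $\theta=(w+\Delta,b')$ with $|b'|\le\rho/2$, the triple $(A,\Delta,b')$ is independent of $w$, and $|A|\le CV9^JJ\rho\le e^{C'\Lambda}$ for an absolute constant $C'$. Fix $c_2:=1/(4C')$, so that $|A|\le m^{1/4}$.

Finally, attach an independent copy $(A_l,\Delta_l,b'_l)$ to each initial weight $\tw_l=(w_l,b_l)$, and set $\theta_l:=(w_l+\Delta_l,b'_l)$ and $a_l:=A_l/m\in[-1,1]$. Since $\E\|\theta\|^2\le2d$, Lemma~\ref{lem:relu}(2) bounds the expected sampling error by $6\sqrt{2d}\,m^{-1/4}\le\eta$. The network is therefore within $10\eta=\eps$ of $f$ with probability at least $4/5$. With probability at least $1-2me^{-9\rho^2/128}\ge4/5$, every $|b_l|$ is at most $3\rho/8$, and then
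\[
\|\theta_l-\tw_l\|\le\frac\rho8+\frac\rho2+\frac{3\rho}8=\rho.
\]
Both events hold with probability at least $3/5$, so $f$ is $(m,\rho,\eps)$-reachable.
\end{proof}

\end{document}
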